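\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Model Cost of Universal Variable-to-Fixed Length Coding\\ over Arbitrary Bounded Parameter Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study universal variable-to-fixed length coding of a finite-alphabet memoryless source whose parameter lies in an arbitrary bounded subset $\Theta$ of a $d$-dimensional exponential family. For fixed $\epsilon$ and a static dictionary of size $M$, we determine the minimax $\epsilon$-coding rate to within $O(1/\log M)$, uniformly in the number $K$ of parsed segments. The converse allows non-proper dictionaries and any parsing rule, and proper dictionaries attain it. With $L=\log M$, the model cost is $\frac d2\log L+\log\vol(U)+O(1)$ bits per segment. For $K\ge2$, $U$ is the $L^{-1/2}$-neighborhood of $\Theta$. For $K=1$, the setting of Iri and Kosut, a neighbor must also match the entropy to within $1/L$. Their third-order coefficient $d/2$ is therefore optimal when $\Theta$ has positive volume, but thin classes realize every value in $[-\frac12,\frac d2]$, and dimension alone does not determine the value. Finally, for $K=1$, the sources at which a sequence of codes attains a coefficient at most $t\in[-\frac12,\frac d2]$ form a set of packing dimension at most $\min\{2t+1,\,t+\frac d2\}$. If $\Theta$ has an interior point, one sequence of codes meets this bound for all such $t$ at once.
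\end{abstract}

\section{Introduction}
A variable-to-fixed (V-F) length code cuts the source output into words from a dictionary of size $M$ and spends $L=\log M$ bits on each of them. The dictionary is complete if every infinite sequence begins with one of its words, and proper if none of its words begins with another. A non-proper dictionary may allow several parsings, and the encoder can look ahead to choose among them. The code performs well when the parsed segments are long.

For a known memoryless source, the proper dictionary of largest mean segment length is due to Tunstall \cite{tunstall}; see \cite{drmota} for its analysis and for Khodak's threshold version. The average redundancy of universal V-F codes is treated in \cite{kt,tw,vkv}, and large deviations of the rate in \cite{mn}. Savari \cite{savari} showed that non-proper dictionaries can outperform Tunstall's. The rate of a fixed code over finitely many segments is analyzed in \cite{merhav26}.

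Iri and Kosut \cite{ik} considered the $\epsilon$-coding rate of the first segment, for a $d$-dimensional exponential family with a compact parameter set $\Theta$. They gave the minimax expansion
\begin{equation}\label{eq:ik}
H+\sigma\sqrt{\frac{H}{L}}\,Q^{-1}(\epsilon)+H\,\frac d2\,\frac{\log L}{L}+o\left(\frac{\log L}{L}\right)
\end{equation}
for proper dictionaries, where $H$ and $\sigma^2$ are the entropy and varentropy and $Q$ is the Gaussian tail function. They left the behavior of non-proper dictionaries open. An achievability bound for lossy coding appears in \cite{iri22}.

The motivation in \cite{ik} is that structure in the model class should reduce the third-order term. This raises the question of how the term depends on the class. For the average redundancy of fixed-to-variable (F-V) length prefix codes the answer is known. Roughly, one counts the sources that can be distinguished from the data, so the coefficient is half the metric dimension of the class \cite{rissanen,ho}. We show that this rule fails for the criterion of \cite{ik}, and we find the rule that replaces it.

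We take a finite alphabet, a fixed $\epsilon\in(0,1)$, and any nonempty bounded set $\Theta$. This covers every class of memoryless sources whose letter probabilities are bounded away from zero. If one static dictionary is used for $K$ segments, the minimax $\epsilon$-coding rate is
\begin{equation}\label{eq:intro}
H+\sigma\sqrt{\frac{H}{KL}}\,Q^{-1}(\epsilon)+\frac HL\left(\frac d2\log L+\log\vol(U)+O(1)\right).
\end{equation}
For $K\ge2$, the set $U$ consists of the parameters within $L^{-1/2}$ of a member of $\Theta$. For $K=1$, their entropy must also be within $1/L$ of the entropy of that member. Formula (\ref{eq:intro}) holds with or without the properness constraint, so non-proper dictionaries improve the minimax cost by at most a constant number of bits per segment.

The scale $1/L$ is much finer than the accuracy with which a segment reveals the source. It appears because two sources at distance $L^{-1/2}$ may call for segment lengths that differ by order $\sqrt L$, and the words that decide the overflow probability for one are then of the wrong length for the other. We make this precise by finding, up to a constant factor, the smallest dictionary that guarantees an arbitrary prescribed first-segment length to each source. We then determine which third-order coefficients occur, and how large a set of sources can do better than (\ref{eq:ik}).

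The closest ideas in earlier work concern F-V codes. For a known non-uniform source the third-order coefficient is $-\frac12$ \cite{strassen,kv}. Kosut and Sankar \cite{ks} showed that for the whole simplex it is $\frac d2$ with the prefix constraint and $\frac d2-1$ without it. They explained the difference through the level sets of the entropy, and \cite{ikfv} extends the second result to exponential families whose parameter set has nonempty interior. Converses valid for most sources go back to Rissanen \cite{rissanen} and to Merhav and Feder \cite{mf}. The converse of \cite{ik} applies the minimax prefix bound of \cite{ks} at a blocklength that depends on the source, and has a remainder of order $\log\log L/L$. Our proofs do not use that reduction.

Sec.~\ref{sec:problem} sets up the problem. Sec.~\ref{sec:quant} defines the measures of size that we attach to a class, and Sec.~\ref{sec:codes} describes the codes. The results are stated in Sec.~\ref{sec:main}. After the lemmas of Sec.~\ref{sec:prelim}, we prove achievability in Sec.~\ref{sec:ach} and the converse in Sec.~\ref{sec:conv}. Sec.~\ref{sec:concl} concludes, and the geometric arguments are in the appendices.

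\section{Problem Statement}\label{sec:problem}
Logarithms are to base 2. Let $\X$ be finite and $d\ge1$. Let $\tau:\X\to\mathbb R^d$ be such that $\langle u,\tau(\cdot)\rangle$ is non-constant for every $u\ne0$. For $\theta\in\mathbb R^d$ put
\[
p_\theta(x)=2^{\langle\theta,\tau(x)\rangle-\psi(\theta)},
\]
where $\psi$ normalizes. Under $\PP_\theta$ the sequence $X^\infty=X_1X_2\cdots$ is i.i.d.\ with law $p_\theta$. Write $H(\theta)$ and $\sigma^2(\theta)$ for the mean and variance of $-\log p_\theta(X_1)$, and $\mu(\theta)=\EE_\theta\tau(X_1)$. For a string $x$ of length $|x|$, let $x^n$ be its prefix of length $n$, and let
\[
\imath_\theta(x)=-\log p_\theta(x),\qquad Z_\theta(x)=\sum_{i=1}^{|x|}\bigl(\tau(x_i)-\mu(\theta)\bigr).
\]

Fix $\epsilon\in(0,1)$ and $r_0>0$, and put $q=Q^{-1}(\epsilon)$. A \emph{class} is any nonempty set $\Theta\subseteq\{\theta:\|\theta\|\le r_0\}$. Unless stated otherwise, the positive constants $c,C$, the constants in $O(\cdot)$, and the meaning of ``large $M$'' depend only on $\tau,r_0,\epsilon$. In particular they do not depend on $\Theta$ or $K$. We write $f\asymp g$ for $cg\le f\le Cg$.

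All parameters used below lie in the ball $\Omega=\{\|\theta\|\le r_0+\sqrt d\}$. On $\Omega$ we have $0<p_{\min}\le p_\theta(x)\le\rho<1$ for every letter, and $H\asymp1$. Also $\nabla\psi=\mu$, and $\nabla^2\psi=(\ln2)\operatorname{Cov}_\theta(\tau)$ has eigenvalues $\asymp1$. Since $\nabla H=-\nabla^2\psi\,\theta$ and $\sigma=\|\operatorname{Cov}_\theta(\tau)^{1/2}\theta\|$, the function $\sigma$ is Lipschitz on $\Omega$, and
\begin{equation}\label{eq:facts}
\|\mu(\theta)-\mu(\theta')\|\asymp\|\theta-\theta'\|,\qquad \sigma(\theta)\asymp\|\nabla H(\theta)\|\asymp\|\theta\|.
\end{equation}

A \emph{dictionary} $\D$ is any finite set of nonempty strings. Let $\ell_K$ be the length of the longest prefix of $X^\infty$ that is a concatenation of at most $K$ words of $\D$. If $\D$ is complete and proper, $\ell_K$ is the total length of the first $K$ segments. In general it bounds that length from above under every parsing rule. Put
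\[
\bar\ell_K(\D,\theta)=\max\{n\ge0:\PP_\theta(\ell_K\ge n)\ge1-\epsilon\}.
\]
For $|\D|\le M$ and $L=\log M$, the $\epsilon$-coding rate over $K$ segments is $KL/\bar\ell_K(\D,\theta)$, possibly infinite. It equals the infimum of the $R$ with $\PP_\theta(KL/\ell_K\ge R)\le\epsilon$, which for $K=1$ is the criterion of \cite{ik}. We define the \emph{model cost} $\kappa_K(\D,\theta)$, in bits per segment, by
\begin{equation}\label{eq:kappa}
\frac{KL}{\bar\ell_K(\D,\theta)}=H(\theta)+\sigma(\theta)\sqrt{\frac{H(\theta)}{KL}}\,q+\frac{H(\theta)}{L}\,\kappa_K(\D,\theta).
\end{equation}
Our aim is to evaluate
\[
\kappa_K^*(\Theta,M)=\inf_{|\D|\le M}\ \sup_{\theta\in\Theta}\ \kappa_K(\D,\theta).
\]

\section{Quantized Model Classes}\label{sec:quant}
We measure a class by the volumes of two open neighborhoods:
\begin{align*}
N_L(\Theta)&=L^{d/2}\vol\bigcup_{\theta\in\Theta}\bigl\{\theta':\|\theta'-\theta\|<L^{-1/2}\bigr\},\\
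V_L(\Theta)&=L^{d/2}\vol\bigcup_{\theta\in\Theta}\bigl\{\theta':\|\theta'-\theta\|<L^{-1/2},\ |H(\theta')-H(\theta)|<L^{-1}\bigr\}.
\end{align*}
For real $n\ge1$, let $\G_n$ be the grid of half-open cubes of side $n^{-1/2}$ in $\mathbb R^d$. The number of cubes of $\G_L$ that meet $\Theta$ is $\asymp N_L(\Theta)$.

A \emph{length profile} is a bounded function $\nu:\Theta\to\{1,2,\dots\}$. A dictionary \emph{meets} $\nu$ if $\bar\ell_1(\D,\theta)\ge\nu(\theta)$ for all $\theta\in\Theta$. A \emph{cell} of $\nu$ is a nonempty set
\[
\Theta_{n,G}=\{\theta\in\Theta\cap G:\nu(\theta)=n\},\qquad G\in\G_n.
\]
The cells form a finite partition of $\Theta$. Define
\begin{equation}\label{eq:W}
T_n(\theta)=nH(\theta)+\sigma(\theta)\sqrt n\,q,\qquad s_n(\theta)=1+\|\theta\|\sqrt n,\qquad
W(\nu)=\sum_{\text{cells }\Theta_{n,G}}\ \sup_{\theta\in\Theta_{n,G}}\frac{2^{T_n(\theta)}}{s_n(\theta)}.
\end{equation}
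The ratio $2^{T_n}/s_n$ is the familiar order of the size of an optimal block code of length $n$ and error $\epsilon$ for a known source \cite{strassen,kv}. Thus $W(\nu)$ charges one block code to each cell.

\section{Vertex Codes}\label{sec:codes}
A finite nonempty set $\mathcal I$ of strings that is closed under taking prefixes is the set of internal nodes of a tree. The one-letter extensions of its members that are not themselves in $\mathcal I$ form a complete and proper dictionary, of size at most $|\X||\mathcal I|$. We give two choices of $\mathcal I$. Both replace the sources in a cube by the sources at its $2^d$ vertices.

\emph{The profile code.} Given $\nu$, associate with each cell the set
\begin{equation}\label{eq:A}
\mathcal A_{n,G}=\Bigl\{x\in\X^n:\ \min_{v\text{ vertex of }G}\imath_v(x)\le\sup_{\theta\in\Theta_{n,G}}T_n(\theta)+a+C_0\Bigr\},
\end{equation}
where $a$ and $C_0$ are the constants of Lemmas \ref{lem:normal} and \ref{lem:vertex}. Let $\mathcal I$ consist of the strict prefixes of the strings in all these sets.

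\emph{The threshold code.} Let $\mathcal V$ be the set of vertices of the cubes of $\G_L$ that meet $\Theta$. For $\gamma\ge0$, let
\begin{equation}\label{eq:threshold}
\mathcal I=\Bigl\{x:\min_{v\in\mathcal V}\imath_v(x)\le\gamma\Bigr\}.
\end{equation}
This is a union of Tunstall--Khodak trees \cite{drmota}.

\section{Main Results}\label{sec:main}
The first theorem gives the minimax model cost of every class to within a constant.

\begin{Theorem}\label{thm:minimax}
For large $M$, every class $\Theta$ and every $K\ge1$,
\[
\kappa_K^*(\Theta,M)=\begin{cases}\log V_L(\Theta)+O(1),&K=1,\\ \log N_L(\Theta)+O(1),&K\ge2.\end{cases}
\]
The upper bounds are attained by complete and proper dictionaries, and one dictionary serves for all $K\ge2$.
\end{Theorem}

\begin{Corollary}\label{cor:volume}
If $\Theta$ has positive volume, then $\kappa_K^*(\Theta,M)=\frac d2\log L+O(1)$ uniformly in $K\ge1$, with a constant that also depends on $\vol\Theta$. For large $M$, every $K$, every $|\D|\le M$ and every $r\ge0$,
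\[
\vol\Bigl\{\theta:\|\theta\|\le r_0,\ \kappa_K(\D,\theta)\le\tfrac d2\log L-r\Bigr\}\le C2^{-r}.
\]
\end{Corollary}
\begin{proof}
Both neighborhoods contain $\Theta$ and lie in $\Omega$, which gives the first claim. For the second, apply Theorem~\ref{thm:minimax} with the displayed set as the class, if it is nonempty.
\end{proof}

Thus (\ref{eq:ik}) holds for classes of positive volume, with remainder $O(1/L)$ and without properness. Some thickness assumption is needed, as the next example shows.

\begin{Example}\label{ex:die}
Let the source be the parity of a fair die with an unknown number (at least two) of faces. Here $d=1$, $\tau(x)=x$ on $\{0,1\}$, and $\Theta$ is the compact set consisting of $0$ and the points $\theta_j=\log(1+1/j)$, $j\ge1$. Appendix~\ref{app:volume} shows that
\[
\kappa_1^*=\tfrac16\log\log M+O(1),\qquad \kappa_K^*=\tfrac14\log\log M+O(1)\quad(K\ge2).
\]
\end{Example}

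The case $K=1$ of Theorem~\ref{thm:minimax} follows from a statement that plays the role of Kraft's inequality for this problem. It requires no regularity of the profile.

\begin{Theorem}\label{thm:kraft}
Let $\nu$ be a length profile on a class $\Theta$. Every dictionary that meets $\nu$ has at least $cW(\nu)$ words. The profile code meets $\nu$ and has at most $CW(\nu)$ words.
\end{Theorem}

Let $\lambda(\Theta)=\limsup_{M\to\infty}\kappa_1^*(\Theta,M)/\log L$ be the one-segment third-order coefficient, and let $\alpha(\Theta)$ be the upper box dimension of $\Theta$. For $K\ge2$, Theorem~\ref{thm:minimax} shows that the corresponding coefficient is always $\alpha/2$. For $K=1$ there is a range of possibilities.

\begin{Theorem}\label{thm:range}
If the closure of $\Theta$ does not contain the uniform source $\theta=0$, then $\alpha=\alpha(\Theta)$ and $\lambda=\lambda(\Theta)$ satisfy
\begin{equation}\label{eq:range}
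\max\Bigl\{\frac{\alpha-1}2,\ \alpha-\frac d2\Bigr\}\le\lambda\le\min\Bigl\{\frac\alpha2,\ \alpha-\frac12\Bigr\}.
\end{equation}
The lower bound, and the bound $\lambda\le\alpha/2$, hold for every class. Conversely, let $(\alpha,\lambda)$ satisfy (\ref{eq:range}). Then every nonempty open subset of $\{\|\theta\|<r_0\}$ contains a compact class, avoiding $0$, with box and Hausdorff dimension $\alpha$ and with $\kappa_1^*=\lambda\log L+O(1)$. The last constant may depend on the class.
\end{Theorem}

For instance, a single non-uniform source has $\lambda=-\frac12$. For $d=2$ the construction includes a smooth curve of constant entropy, with $\lambda=0$, and a smooth curve crossing the entropy levels, with $\lambda=\frac12$.

The last theorem asks how much better than (\ref{eq:ik}) a code can be at individual sources. For a sequence of dictionaries with $|\D_M|\le M$, put
\[
\mathcal E_t=\Bigl\{\theta\in\Theta:\limsup_{M\to\infty}\frac{\kappa_1(\D_M,\theta)}{\log\log M}\le t\Bigr\},\qquad f(t)=\min\Bigl\{2t+1,\ t+\frac d2\Bigr\}.
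\]

\begin{Theorem}\label{thm:exceptional}
For every class and every such sequence, $\mathcal E_t$ is empty for $t<-\frac12$ and has packing dimension at most $f(t)$ for $t\in[-\frac12,\frac d2]$. If $\Theta$ has an interior point, there is a sequence of complete and proper dictionaries, defined for large $M$, such that
\[
\sup_{\theta\in\Theta}\kappa_1(\D_M,\theta)\le\tfrac d2\log L+O(1)
\]
and $\mathcal E_t$ has Hausdorff and packing dimension $f(t)$ for every $t\in[-\frac12,\frac d2]$.
\end{Theorem}

\section{Preliminary Results}\label{sec:prelim}
The first lemma collects consequences of the Berry--Esseen theorem. The technique is standard \cite{strassen,kv}. We include the proof because we need uniformity as $\theta$ approaches the uniform source.

\begin{Lemma}\label{lem:normal}
There is a constant $a>0$ such that the following hold for all $\theta,\theta'\in\Omega$ and all real $t$.
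\begin{enumerate}
\item[(a)] For $n\ge0$, $\ \PP_{\theta'}\bigl(t\le\imath_\theta(X^n)\le t+1\bigr)\le C/s_n(\theta)$.
\item[(b)] For $n\ge0$, $\ |\{x\in\X^n:\imath_\theta(x)\le t\}|\le C2^t/s_n(\theta)$.
\item[(c)] For $n\ge1$,
\[
\PP_\theta\bigl(\imath_\theta(X^n)>T_n(\theta)+a\bigr)\le\epsilon,\qquad
\PP_\theta\bigl(\imath_\theta(X^n)<T_n(\theta)-a\bigr)\le1-\epsilon-\frac c{s_n(\theta)}.
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
For unit vectors $u$ and $\theta'\in\Omega$, the variables $\langle u,\tau(X_i)\rangle$ are bounded and have variance $\asymp1$ under $\PP_{\theta'}$. Their standardized sum therefore has a distribution function within $A/\sqrt n$ of the normal one, for a constant $A$.

(a) If $\theta=0$ or $n=0$, then $s_n=1$ and there is nothing to prove. Otherwise take $u=\theta/\|\theta\|$. The event confines the sum above to an interval of length $1/\|\theta\|$. Its probability is at most $C/(\|\theta\|\sqrt n)+2A/\sqrt n\le C'/(\|\theta\|\sqrt n)$, and also at most 1.

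(b) By (a), at most $C2^{t-j}/s_n$ strings have $t-j-1\le\imath_\theta(x)\le t-j$. Sum over $j\ge0$.

(c) Let $c_0$ be the minimum of the normal density on $[q-1,q+1]$. Suppose $\theta\ne0$ and $n\ge n_0=(2A/c_0)^2$, and put $z=\min\{1,a/(\sigma\sqrt n)\}$. If $a\ge(2A/c_0)\max_\Omega\sigma$, then $A/\sqrt n\le c_0z/2$. The two probabilities are then at most $\epsilon-c_0z/2$ and $1-\epsilon-c_0z/2$, and $z\ge c/s_n$ by (\ref{eq:facts}). If $\theta=0$ or $n<n_0$, then $|\imath_\theta(X^n)-T_n(\theta)|$ is bounded by a constant. Both probabilities vanish once $a$ exceeds that constant, and we take $c\le1-\epsilon$.
\end{proof}

The next lemma says that a cube is well represented by its vertices, and that a string is typical for only a few cubes.

\begin{Lemma}\label{lem:vertex}
Let $n\ge1$ be real and let $x$ be a string.
\begin{enumerate}
\item[(a)] If $\theta\in\Theta\cap G$ with $G\in\G_n$, then $\min_{v\text{ vertex of }G}\imath_v(x)\le\imath_\theta(x)+C_0|x|/n$.
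\item[(b)] If $\Theta'\subseteq\Theta$ has at most one point in each cube of $\G_n$, and $|x|\ge\eta n$ with $\eta>0$, then
\[
\sum_{\theta\in\Theta'}2^{-\|Z_\theta(x)\|_\infty/\sqrt n}\le C_\eta.
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Write $\theta=\sum_v\omega_vv$ as a convex combination of the vertices. Then
\[
\sum_v\omega_v\imath_v(x)-\imath_\theta(x)=|x|\Bigl(\sum_v\omega_v\psi(v)-\psi(\theta)\Bigr)\le C_0|x|/n,
\]
because the linear term in the Taylor expansion of $\psi$ at $\theta$ cancels.

(b) We have $Z_\theta(x)-Z_{\theta'}(x)=|x|(\mu(\theta')-\mu(\theta))$. By (\ref{eq:facts}), the parameters in $\Theta$ with $\|Z_\theta(x)\|_\infty\le j\sqrt n$ form a set of diameter at most $Cj/(\eta\sqrt n)$. This set meets at most $C(1+j/\eta)^d$ cubes. Sum over integers $j\ge1$ with weights $2^{1-j}$.
\end{proof}

To pass between model costs and lengths, define
\begin{equation}\label{eq:nu}
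\nu_{K,k}(\theta)=\left\lfloor\frac{K(L-k)}{H(\theta)}-\frac{\sigma(\theta)q\sqrt{KL}}{H(\theta)^{3/2}}\right\rfloor .
\end{equation}

\begin{Lemma}\label{lem:rate}
Let $M$ be large, $K\ge1$, $|k|\le\sqrt L$, $\theta\in\Theta$ and $n=\nu_{K,k}(\theta)$. Then
\[
n=\frac{KL}{H(\theta)}\bigl(1+O(L^{-1/2})\bigr),\qquad T_n(\theta)=K\bigl(L-k+O(1)\bigr).
\]
If $\bar\ell_K(\D,\theta)\ge n$ then $\kappa_K(\D,\theta)\le k+C$. Otherwise $\kappa_K(\D,\theta)\ge k-C$.
\end{Lemma}
\begin{proof}
Write $n=(KL/H)(1-y)$, where $y=\sigma q/\sqrt{HKL}+(k+O(1))/L=O(L^{-1/2})$. Then $\sqrt n=\sqrt{KL/H}+O(\sqrt K)$, which together with (\ref{eq:nu}) gives the formula for $T_n$. Moreover
\[
\frac{KL}n=H\bigl(1+y+O(1/L)\bigr)=H+\sigma\sqrt{\frac H{KL}}\,q+\frac HL\bigl(k+O(1)\bigr).
\]
Compare this with (\ref{eq:kappa}).
\end{proof}

The last lemma links the two descriptions of a class in Sec.~\ref{sec:quant}. It is proved in Appendix~\ref{app:volume}.

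\begin{Lemma}\label{lem:volume}
For large $M$ and every class, $cL^{-1/2}\le V_L(\Theta)\le N_L(\Theta)\le CL^{d/2}$. If $|k|\le\sqrt L$, then
\[
W(\nu_{1,k})\asymp2^{-k}M\,V_L(\Theta).
\]
\end{Lemma}

All values of $k$ chosen below are $O(\log L)$, so the condition $|k|\le\sqrt L$ holds for large $M$.

\section{Achievability}\label{sec:ach}
\subsection{One Segment}
We first check that the profile code meets $\nu$. Let $\theta\in\Theta_{n,G}$. By Lemma~\ref{lem:vertex}(a), the set $\mathcal A_{n,G}$ contains every $x\in\X^n$ with $\imath_\theta(x)\le T_n(\theta)+a$. By Lemma~\ref{lem:normal}(c), it has $\PP_\theta$-probability at least $1-\epsilon$. If $X^n\in\mathcal A_{n,G}$, all strict prefixes of $X^n$ are internal nodes, so $\ell_1\ge n$.

Next we count the internal nodes contributed by this cell. Let $t$ be the threshold in (\ref{eq:A}) and $v$ a vertex of $G$. If $x\in\X^n$ has $\imath_v(x)\le t$, then $\imath_v(x^m)\le t-(n-m)\log(1/\rho)$. By Lemma~\ref{lem:normal}(b), the number of strict prefixes of such strings is at most
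\begin{equation}\label{eq:count}
C2^t\sum_{m=0}^{n-1}\frac{\rho^{n-m}}{s_m(v)}
\le\frac{C2^t}{s_n(v)}\sum_{j\ge1}\rho^j\bigl(1+\|v\|\sqrt j\bigr)\le\frac{C'2^t}{s_n(v)},
\end{equation}
where we used $s_n(v)\le s_m(v)(1+\|v\|\sqrt{n-m})$. Now $s_n(v)\asymp s_n(\theta)$ for all $\theta\in G$. Summing (\ref{eq:count}) over vertices and cells gives $|\mathcal I|\le CW(\nu)$. This proves the achievability part of Theorem~\ref{thm:kraft}.

Take $\nu=\nu_{1,k}$ with $k=\log V_L(\Theta)+C_1$. By Lemma~\ref{lem:volume}, the code has at most $M$ words if $C_1$ is large enough. Lemma~\ref{lem:rate} then gives $\kappa_1^*\le\log V_L(\Theta)+O(1)$.

\subsection{Several Segments}
Use the threshold code with $\gamma=L-\log N_L(\Theta)-C_1$. For a single vertex $v$, each leaf of the tree with internal nodes $\{x:\imath_v(x)\le\gamma\}$ has $p_v$-probability at least $p_{\min}2^{-\gamma}$. That tree has at most $2^\gamma/p_{\min}$ leaves, and fewer internal nodes. Since $|\mathcal V|\le CN_L(\Theta)$, the code has at most $M$ words if $C_1$ is large enough.

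Every word $w$ has $|w|\le CL$ and $\imath_v(w)>\gamma$ for all $v\in\mathcal V$. Lemma~\ref{lem:vertex}(a) gives $\imath_\theta(w)>\gamma-C_2$ for all $\theta\in\Theta$. Put $k=\log N_L(\Theta)+C_3$ and $n=\nu_{K,k}(\theta)$. If $C_3$ is large enough, Lemma~\ref{lem:rate} gives $T_n(\theta)+a\le K(\gamma-C_2)$ for every $K$. When $\ell_K<n$, the string $X^n$ begins with $K$ whole words. Hence
\[
\PP_\theta(\ell_K<n)\le\PP_\theta\bigl(\imath_\theta(X^n)>K(\gamma-C_2)\bigr)\le\epsilon
\]
by Lemma~\ref{lem:normal}(c). Lemma~\ref{lem:rate} now gives $\kappa_K^*\le\log N_L(\Theta)+O(1)$.

\section{Converse}\label{sec:conv}
\subsection{One Segment}
Let $\D$ be any dictionary that meets $\nu$. We show that each source requires a certain weighted number of words, and then that each word has bounded total weight over all cells.

Fix $\theta\in\Theta$. Put $n=\nu(\theta)$, $I=\imath_\theta(X^n)$, $T=T_n(\theta)$, $s=s_n(\theta)$ and $\Delta=\|Z_\theta(X^n)\|_\infty/\sqrt n$. By Lemma~\ref{lem:normal}(c), the event $\{\ell_1\ge n,\ I\ge T-a\}$ has probability at least $c/s$. The Cauchy--Schwarz inequality gives
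\begin{equation}\label{eq:cs1}
\frac{c^2}{s^2}\le\EE_\theta\bigl[2^{I-T-\Delta};\ \ell_1\ge n\bigr]\cdot\EE_\theta\bigl[2^{T-I+\Delta};\ I\ge T-a\bigr],
\end{equation}
where $\EE[Y;E]$ means $\EE[Y\mathbf 1_E]$.

To bound the second factor, let $h$ range over the $2d$ vectors $\pm e_i/\sqrt n$, with $e_i$ the coordinate vectors. By Taylor's theorem, for $x\in\X^n$,
\[
\log\frac{p_{\theta+h}(x)}{p_\theta(x)}\ge\langle h,Z_\theta(x)\rangle-C,
\qquad\text{so}\qquad
2^{\|Z_\theta(x)\|_\infty/\sqrt n}\,p_\theta(x)\le C\sum_hp_{\theta+h}(x).
\]
Lemma~\ref{lem:normal}(a) yields $\EE_\theta[2^\Delta;\ t\le I\le t+1]\le C/s$ for every $t$. Summing over $t=T-a+j$, $j\ge0$, shows that the second factor is at most $C/s$.

For the first factor, $\ell_1\ge n$ means that $X^\infty$ begins with some $w\in\D$ with $|w|\ge n$. For such a word, $p_\theta(w)2^{\imath_\theta(w^n)}\le\rho^{|w|-n}$. A union bound in (\ref{eq:cs1}) therefore gives
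\begin{equation}\label{eq:local}
\frac{2^{T_n(\theta)}}{s_n(\theta)}\le C\sum_{w\in\D:\,|w|\ge n}\rho^{|w|-n}\,2^{-\|Z_\theta(w^n)\|_\infty/\sqrt n}.
\end{equation}

In each cell choose a parameter that attains at least half of the supremum in (\ref{eq:W}), and add the inequalities (\ref{eq:local}). For fixed $w$ and $n$, Lemma~\ref{lem:vertex}(b) bounds the sum over cubes by a constant. Thus
\[
W(\nu)\le C\sum_{w\in\D}\ \sum_{n\le|w|}\rho^{|w|-n}\le C'|\D|,
\]
which completes the proof of Theorem~\ref{thm:kraft}.

Now take $k=\log V_L(\Theta)-C_1$ with $C_1$ large. By Lemma~\ref{lem:volume}, no dictionary of size at most $M$ meets $\nu_{1,k}$. Lemma~\ref{lem:rate} gives $\kappa_1^*\ge\log V_L(\Theta)-O(1)$.

\subsection{Several Segments}
Let $K\ge2$ and $|\D|\le M$. The encoder chooses where the words start, and a union bound over starting positions would cost too much. We avoid it by splitting the words into two groups, one anchored at each end of $X^n$.

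Adjoin the empty word to $\D$, so that $|\D|\le2M$; this does not change $\ell_K$. Put
\[
b=\left\lfloor\frac{L}{8\log(1/p_{\min})}\right\rfloor .
\]
Then $b\asymp L$, $\ |\X|^{2b}\le M^{1/4}$, and every string of length at most $b$ has information at most $L/8$.

\medskip\noindent\textbf{Step 1: A source with few useful words.}
Let $\delta_\theta(u)=\|Z_\theta(u)\|_\infty/\sqrt L$ if $|u|\ge b$, and $\delta_\theta(u)=0$ otherwise. Define
\[
m_\theta=\sum_{w\in\D}\ \sum_{u\text{ prefix of }w}\rho^{|w|-|u|}\,2^{-\delta_\theta(u)},
\]
where $u$ may be empty or equal to $w$. Choose one point of $\Theta$ in each cube of $\G_L$ that meets $\Theta$, and sum $m_\theta$ over these points. By Lemma~\ref{lem:vertex}(b), the terms with $|u|\ge b$ contribute at most $CM$. Separating the cases $|w|\le2b$ and $|w|>2b$ shows that the other terms contribute at most $CL^{d/2}(M^{1/4}+M\rho^b)\le C'M$. Hence some $\theta\in\Theta$ satisfies
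\begin{equation}\label{eq:few}
m_\theta\le CM/N_L(\Theta).
\end{equation}

Fix this $\theta$. Suppose that $|k|\le\sqrt L$ and $\bar\ell_K(\D,\theta)\ge n$, where $n=\nu_{K,k}(\theta)$. We will show that $k\ge\log N_L(\Theta)-C$. Put $I=\imath_\theta(X^n)$, $s=s_L(\theta)$ and
\[
T=T_n(\theta)-a=K\bigl(L-k+O(1)\bigr).
\]
By Lemma~\ref{lem:normal}(c) and $n\asymp KL$, the event $E=\{\ell_K\ge n,\ I\ge T\}$ satisfies
\begin{equation}\label{eq:E}
\PP_\theta(E)\ge\frac c{s\sqrt K}\ge\frac{c'}{\sqrt{KL}}.
\end{equation}

\medskip\noindent\textbf{Step 2: Anchored patterns.}
On $E$, choose by a fixed rule words $w_1,\dots,w_K\in\D$ whose concatenation is a prefix of $X^\infty$ of length at least $n$, with all words after the one containing position $n$ empty. Let $u_i$ be the part of $w_i$ inside $X^n$. Then $u_1\cdots u_K=X^n$, and only the word containing position $n$ can differ from its $u_i$.

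Split the indices into $J_1=\{1,\dots,\lfloor K/2\rfloor\}$ and its complement $J_2$. Their sizes $K_1,K_2$ lie in $[K/3,2K/3]$. Select the smallest $g\in\{1,2\}$ such that
\begin{equation}\label{eq:share}
\sum_{i\in J_g}\imath_\theta(u_i)\ge K_gI/K.
\end{equation}
Call $\pi=(g,(w_i,u_i)_{i\in J_g})$ the \emph{selected pattern}. Write $\imath(\pi)$ for the left side of (\ref{eq:share}), and $|\pi|=\sum_{i\in J_g}|u_i|$.

For a pattern $\pi$ that can be selected, let $O_\pi$ be the event that the concatenation of its words appears in $X^\infty$, starting at position 1 if $g=1$ and at position $n-|\pi|+1$ if $g=2$. If $\pi$ is selected then $O_\pi$ occurs, and
\begin{equation}\label{eq:pattern}
\PP_\theta(O_\pi)\le2^{-\imath(\pi)}\prod_{i\in J_g}\rho^{|w_i|-|u_i|}.
\end{equation}
The event $O_\pi$ fixes exactly $|\pi|$ letters of $X^n$ and is independent of the other $n-|\pi|$.

If the selected pattern has $n-|\pi|<b$, then $\imath(\pi)\ge T-L/8\ge5KL/6$ for large $M$. By (\ref{eq:pattern}), the probability of this case is at most
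\[
2\Bigl(\frac{2M}{1-\rho}\Bigr)^{2K/3}2^{-5KL/6}\le2^{-KL/7}.
\]
For large $M$ this is at most $\PP_\theta(E)/2$, uniformly in $K$, by (\ref{eq:E}). So the part $E'$ of $E$ on which $n-|\pi|\ge b$ has probability at least $\PP_\theta(E)/2$. For patterns with $n-|\pi|\ge b$, Lemma~\ref{lem:normal}(a) applied to the free letters gives
\begin{equation}\label{eq:free}
\PP_\theta(t\le I\le t+1\mid O_\pi)\le C/s\qquad\text{for all }t.
\end{equation}

\medskip\noindent\textbf{Step 3: Fluctuations of all parsings.}
For large $M$ we have $n\ge2b$. Cut $X^n$ into $B$ consecutive blocks with lengths in $[b,2b)$, so that $2\le B\le CK$. Let $F_j$ be the maximum of $\|Z_\theta(u)\|_\infty/\sqrt L$ over the substrings $u$ of block $j$, and put $F=3\sum_jF_j$. A block meets at most three of the pieces $u_i$ that have length at least $b$. The triangle inequality therefore gives, on $E$,
\begin{equation}\label{eq:F}
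\sum_{i=1}^K\delta_\theta(u_i)\le F.
\end{equation}

Each $Z_\theta(u)$ is a difference of two partial sums within its block. Hoeffding's maximal inequality \cite{hoeffding} gives $\PP_\theta(F_j>r)\le Ce^{-cr^2}$, and hence $\EE_\theta2^{6F_j}\le C$. The $F_j$ are independent, and
\[
2^F\le2^{6F_1}+2^{6(F_2+\dots+F_B)}.
\]
The first term does not involve block 2, and the second does not involve block 1. Applying Lemma~\ref{lem:normal}(a) to the omitted block, conditionally on the others, we obtain
\begin{equation}\label{eq:Fmoment}
\EE_\theta\bigl[2^F;\ t\le I\le t+1\bigr]\le C^K/s\qquad\text{for all }t.
\end{equation}

\medskip\noindent\textbf{Step 4: Counting.}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs2}
\PP_\theta(E')^2\le\EE_\theta\bigl[2^{(I-T)/6-F};\ E'\bigr]\cdot\EE_\theta\bigl[2^{F-(I-T)/6};\ I\ge T\bigr].
\end{equation}
The second factor is at most $C^K/s$ by (\ref{eq:Fmoment}).

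For the first factor, consider the part of $E'$ where $j\le I-T<j+1$. There the selected pattern has $\imath(\pi)\ge K_gT/K+j/3$ by (\ref{eq:share}), and $2^{-F}\le\prod_{i\in J_g}2^{-\delta_\theta(u_i)}$ by (\ref{eq:F}). Sum over patterns, using (\ref{eq:pattern}), (\ref{eq:free}) and the definition of $m_\theta$. With $y=m_\theta2^{-T/K}$, the first factor is at most
\[
\frac Cs\sum_{j\ge0}2^{(j+1)/6}\sum_{g=1}^2 2^{-K_gT/K-j/3}\,m_\theta^{K_g}\le\frac{C'}s\bigl(y^{K_1}+y^{K_2}\bigr).
\]

Substituting (\ref{eq:E}) into (\ref{eq:cs2}), the factors $s^{-2}$ cancel and leave
\[
c/K\le C^K\bigl(y^{K_1}+y^{K_2}\bigr).
\]
If $y\le1$, the right side is at most $2C^Ky^{K/3}$. Taking $K$-th roots shows that $y\ge c'$, with $c'$ independent of $K$. So in all cases $m_\theta\ge c2^{T/K}\ge c'M2^{-k}$, and (\ref{eq:few}) gives $k\ge\log N_L(\Theta)-C$.

Consequently $\bar\ell_K(\D,\theta)<\nu_{K,k}(\theta)$ for $k=\log N_L(\Theta)-C-1$. By Lemma~\ref{lem:rate}, $\kappa_K(\D,\theta)\ge\log N_L(\Theta)-O(1)$. This completes the proof of Theorem~\ref{thm:minimax}.

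\section{Conclusion}\label{sec:concl}
For bounded subsets of a finite-alphabet exponential family, we found the minimax model cost of static V-F codes to within a constant number of bits per segment. On classes of positive volume, neither non-proper dictionaries nor look-ahead over many segments improves the coefficient $d/2$. On thin classes, and on sets of exceptional sources, the coefficient can be improved, and Theorems \ref{thm:range} and \ref{thm:exceptional} give the limits. We have not treated sources with memory, letter probabilities tending to zero, or dictionaries that change between segments.

\appendix

\section{Proof of Lemma \ref{lem:volume} and Example \ref{ex:die}}\label{app:volume}
Give $\mathbb R^d$ the metric
\[
\varrho(\theta,\theta')=\max\bigl\{\sqrt L\,\|\theta-\theta'\|,\ L\,|H(\theta)-H(\theta')|\bigr\},
\]
and let $\mathcal B(\theta,r)$ be its open balls. Then $V_L(\Theta)=L^{d/2}\vol U$, where $U=\bigcup_{\theta\in\Theta}\mathcal B(\theta,1)$.

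Fix $r\ge1$, and let $\theta\in\Theta$ and $L\ge r^2$. For $\|h\|\le r/\sqrt L$ we have
\[
H(\theta+h)-H(\theta)=\langle\nabla H(\theta),h\rangle+O(\|h\|^2).
\]
Hence $\mathcal B(\theta,r)-\theta$ lies between two sets of the form
\begin{equation}\label{eq:slab}
\bigl\{h:\|h\|<r'L^{-1/2},\ |\langle\nabla H(\theta),h\rangle|<r'L^{-1}\bigr\},
\end{equation}
for two positive constants $r'$ depending on $r$. Such a set has volume of order $L^{-d/2}/(1+\sqrt L\,\|\nabla H(\theta)\|)$. By (\ref{eq:facts}),
\begin{equation}\label{eq:ball}
L^{d/2}\vol\mathcal B(\theta,r)\asymp1/s_L(\theta),
\end{equation}
with constants depending on $r$. This gives $V_L\ge cL^{-1/2}$. The bounds $V_L\le N_L\le CL^{d/2}$ are immediate.

Let $\nu=\nu_{1,k}$. The functions $1/H$ and $\sigma/H^{3/2}$ are Lipschitz, and $|k|\le\sqrt L$. So (\ref{eq:nu}) gives
\begin{equation}\label{eq:nudiff}
\nu(\theta)-\nu(\theta')=L\Bigl(\frac1{H(\theta)}-\frac1{H(\theta')}\Bigr)+O\bigl(1+\sqrt L\,\|\theta-\theta'\|\bigr).
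\end{equation}
Also $\nu\asymp L$, so the cubes defining the cells have sides $\asymp L^{-1/2}$. Two consequences follow.
\begin{itemize}
\item On a cell, the left side of (\ref{eq:nudiff}) vanishes and the error term is bounded. Each cell thus has $\varrho$-diameter at most $C$.
\item On the part of $\Theta$ inside a $\varrho$-ball of radius 1, the function $\nu$ takes boundedly many values. Each such ball thus meets at most $C$ cells.
\end{itemize}

Pick one point $\vartheta_j$ in each cell. By the first fact,
\[
\bigcup_j\mathcal B(\vartheta_j,1)\subseteq U\subseteq\bigcup_j\mathcal B(\vartheta_j,C+1).
\]
By the second, no point lies in more than $C$ of the balls on the left. So (\ref{eq:ball}) gives $V_L(\Theta)\asymp\sum_j1/s_L(\vartheta_j)$. On the cell of $\vartheta_j$ we have $s_n(\theta)\asymp s_L(\vartheta_j)$, and $2^{T_n(\theta)}\asymp2^{-k}M$ by Lemma~\ref{lem:rate}. This proves Lemma~\ref{lem:volume}.

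In Example~\ref{ex:die}, $\theta_j\asymp1/j$ and $\theta_j-\theta_{j+1}\asymp j^{-2}$. For $j\le L^{1/3}$, the ball $\mathcal B(\theta_j,1)$ has volume $\asymp j/L$ by (\ref{eq:ball}). By (\ref{eq:slab}) it contains an interval of radius $cj/L\le cj^{-2}$ about $\theta_j$, and these intervals are disjoint for small $c$. These balls therefore cover volume $\asymp L^{-1/3}$. All the remaining balls lie within $CL^{-1/3}$ of 0. Hence $V_L\asymp L^{1/6}$.

Similarly, the points with $j\le L^{1/4}$ meet $\asymp L^{1/4}$ intervals of $\G_L$, and the others lie within $CL^{-1/4}$ of 0. Hence $N_L\asymp L^{1/4}$, and Theorem~\ref{thm:minimax} gives the stated costs.

\section{Proof of Theorem \ref{thm:range}}\label{app:range}
The argument compares a Euclidean dimension with an anisotropic one. It is an elementary analogue of the dimension comparison for Carnot groups in \cite{btw}. In this appendix constants may depend on the class.

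Let $\mathcal N(r)$ be the number of grid cubes of side $r$ that meet $\Theta$, so that $\alpha=\limsup_{r\to0}\log\mathcal N(r)/\log(1/r)$. We use four estimates.
\begin{enumerate}
\item $V_L\le N_L\le C\mathcal N(L^{-1/2})$.
\item $V_L\ge cL^{-1/2}\mathcal N(L^{-1/2})$. Indeed, choose one parameter in each cube of $\G_L$ that meets $\Theta$. The unit $\varrho$-balls about these points have bounded overlap, and (\ref{eq:ball}) applies.
\item $V_L\ge cL^{-d/2}\mathcal N(1/L)$. Indeed, $H$ is Lipschitz, so $U$ contains the Euclidean $c/L$-neighborhood of $\Theta$.
\item If $0$ is not in the closure of $\Theta$, then $V_L\le CL^{-1/2}\mathcal N(1/L)$. Indeed, cubes of side $1/L$ have bounded $\varrho$-diameter, and $s_L\asymp\sqrt L$ on $\Theta$.
\end{enumerate}
Take logarithms, divide by $\log L$, and pass to upper limits. With Theorem~\ref{thm:minimax}, this gives all the stated inequalities.

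For the construction, let $\beta\in[0,1]$. Let $\mathcal C_\beta$ be the compact set of sums $\sum_{j\ge1}z_j2^{-j}$ with $z_j\in\{0,1\}$, where $z_j=0$ whenever $\lfloor\beta j\rfloor=\lfloor\beta(j-1)\rfloor$. Exactly $\lfloor\beta m\rfloor$ of the first $m$ digits are free. So the $r$-neighborhood of $\mathcal C_\beta$ has length $\asymp r^{1-\beta}$ for $r\le1$. Choosing the free digits by fair coin flips gives a measure with mass $O(r^\beta)$ on each interval of length $r$.

Pick a nonzero point of the given open set. There $\nabla H\ne0$, so after relabeling coordinates the map
\[
\Phi(\theta)=\bigl(H(\theta),\theta^{(2)},\dots,\theta^{(d)}\bigr)
\]
is a bi-Lipschitz diffeomorphism on a small neighborhood, which we take inside the open set and away from 0. For $\beta_1,\beta_2\in[0,1]$, choose $\Theta$ in this neighborhood so that $\Phi(\Theta)$ is a scaled and translated copy of $\mathcal C_{\beta_1}\times\mathcal C_{\beta_2}^{\,d-1}$.

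The box dimension of $\Theta$ is $\beta_1+(d-1)\beta_2$. So is its Hausdorff dimension, by the mass distribution principle \cite[Ch.~4]{falconer} applied to the product measure. For large $L$, the set $\Phi(U)$ lies between two product neighborhoods of $\Phi(\Theta)$, with widths $\asymp1/L$ in the first coordinate and $\asymp L^{-1/2}$ in the others. Therefore
\[
V_L(\Theta)\asymp L^{d/2}\,L^{\beta_1-1}\,L^{(d-1)(\beta_2-1)/2}=L^{\beta_1+(d-1)\beta_2/2-1/2}.
\]
To realize $(\alpha,\lambda)$ we need
\[
\beta_1=2\lambda+1-\alpha,\qquad(d-1)\beta_2=2\alpha-2\lambda-1.
\]
The inequalities (\ref{eq:range}) say exactly that these equations have a solution with $\beta_1,\beta_2\in[0,1]$. Theorem~\ref{thm:minimax} finishes the proof.

\section{Proof of Theorem \ref{thm:exceptional}}\label{app:exceptional}
Fix $t'>t$. The set $\mathcal E_t$ is covered by the countably many sets
\[
A_m=\bigl\{\theta\in\Theta:\kappa_1(\D_M,\theta)\le t'\log\log M\text{ for all }M\ge m\bigr\}.
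\]
Each nonempty $A_m$ is a class with $\lambda(A_m)\le t'$. The lower bound in (\ref{eq:range}), which holds for every class, gives $t'\ge-\frac12$ and $\alpha(A_m)\le f(t')$. A set covered by countably many sets of upper box dimension at most $f(t')$ has packing dimension at most $f(t')$ \cite[Ch.~3]{falconer}. Letting $t'$ decrease to $t$ proves the first assertion.

Now suppose that $\Theta$ has an interior point. Enumerate the rationals of $[-\frac12,\frac d2]$ as $t_1,t_2,\dots$. Each pair $(\alpha,\lambda)=(f(t_j),t_j)$ satisfies (\ref{eq:range}). Appendix~\ref{app:range} therefore gives classes $\Theta_j\subseteq\Theta$ of Hausdorff dimension $f(t_j)$ with $\log V_L(\Theta_j)/\log L\to t_j$. Put $\Theta_0=\Theta$.

For $0\le j\le\log L$, let $k_j=\log V_L(\Theta_j)+j+C_1$, and build the profile code for $\nu_{1,k_j}$ on $\Theta_j$. The constants in Theorem~\ref{thm:kraft} and Lemma~\ref{lem:volume} do not depend on the class. So one choice of $C_1$ makes the $j$-th code have at most $2^{-j-1}M$ words, for all these $j$.

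Let $\D_M$ be the dictionary whose set of internal nodes is the union of those of these codes. Each of its words is a word of one of the codes, so $|\D_M|\le M$. Its first segment is at least as long as the first segment of each of them. By Lemma~\ref{lem:rate},
\[
\kappa_1(\D_M,\theta)\le\log V_L(\Theta_j)+j+C\qquad\text{for }\theta\in\Theta_j,\quad 0\le j\le\log L.
\]
The case $j=0$ gives the uniform bound $\frac d2\log L+O(1)$. For each fixed $j\ge1$, letting $M\to\infty$ gives $\Theta_j\subseteq\mathcal E_{t_j}$. Hence the Hausdorff dimension of $\mathcal E_t$ is at least $\sup_{t_j\le t}f(t_j)=f(t)$. Hausdorff dimension never exceeds packing dimension, so by the first assertion both equal $f(t)$.

\end{document}
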